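\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}{\mathbf}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\diag}{\operatorname{diag}}

\title{Near-optimal convergence of the full orthogonalization method\\ in energy norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the full orthogonalization method (FOM) is nearly optimal, in an
overall sense, in the energy norm of any nonsingular Hermitian matrix $\vec{A}$,
definite or not. For every $k$, the $|\vec{A}|$-norm of the error at some iteration
$j\leq k$ is at most $k+1$ times the smallest error attainable from the $k$th Krylov
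subspace. The factor does not involve the condition number, and it is sharp.
We also show that, for normal matrices and $k\geq 2$, a factor depending only on $k$
exists in the $|\vec{A}|^\alpha$-norm if and only if $1\leq\alpha\leq 2$.
Our factor for general normal matrices is exponential in $k$. For Hermitian positive
definite matrices and $1<\alpha\leq 2$ the best factor is $\sqrt{k+1}$.
\end{abstract}

\noindent\textbf{Key words.} Full orthogonalization method, conjugate gradient,
indefinite systems, energy norm

\noindent\textbf{AMS subject classification.} 65F10

\section{Introduction}

The \emph{full orthogonalization method} (FOM) \cite{saad} is the Galerkin method on
Krylov subspaces for a nonsingular linear system
\[
\vec{A}\vec{x}=\vec{b}.
\]
We work in exact arithmetic with a zero initial guess, and write
\[
\K_k(\vec{A},\vec{b}):=\operatorname{span}\{\vec{b},\vec{A}\vec{b},\ldots,\vec{A}^{k-1}\vec{b}\},
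\qquad \K_0(\vec{A},\vec{b}):=\{\vec{0}\}.
\]
The FOM iterate $\vec{x}_k^{\F}$ is the element of $\K_k(\vec{A},\vec{b})$ whose
residual $\vec{r}_k^{\F}:=\vec{b}-\vec{A}\vec{x}_k^{\F}$ is orthogonal to
$\K_k(\vec{A},\vec{b})$. At some iterations there may be no such element.

Two optimality properties of FOM hold whatever the condition number of $\vec{A}$.
To state them together, let $|\vec{A}|:=(\vec{A}^*\vec{A})^{1/2}$, fix
$\alpha\in\mathbb{R}$, put
$\|\vec{v}\|_{|\vec{A}|^\alpha}:=(\vec{v}^*|\vec{A}|^\alpha\vec{v})^{1/2}$, and define
\begin{equation}\label{eq:fg}
f_k:=\|\vec{A}^{-1}\vec{b}-\vec{x}_k^{\F}\|_{|\vec{A}|^\alpha},
\qquad
g_k:=\min_{\vec{x}\in\K_k(\vec{A},\vec{b})}\|\vec{A}^{-1}\vec{b}-\vec{x}\|_{|\vec{A}|^\alpha}.
\end{equation}
We set $f_k=\infty$ and $1/f_k=0$ if $\vec{x}_k^{\F}$ does not exist. Note that $f_0=g_0$.

The first property is classical. If $\vec{A}$ is Hermitian positive definite, then
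FOM is the conjugate gradient method \cite{hs}, and $f_k=g_k$ in the energy norm
$\alpha=1$. The second is due to Chen and Meurant \cite{cm}. For $\alpha=2$, the
numbers $f_k$ and $g_k$ are the residual norms of FOM and GMRES \cite{ss}, and for
every $\vec{A}$
\begin{equation}\label{eq:cm}
\min_{0\leq j\leq k}f_j\leq\sqrt{k+1}\cdot g_k .
\end{equation}
Equivalence of norms carries \eqref{eq:cm} over to other values of $\alpha$, at the
price of a factor $\kappa(\vec{A})^{|\alpha-2|/2}$.

In which norms can this price be avoided? The case of most interest is the energy
norm of an indefinite Hermitian matrix. There the Galerkin condition describes a
saddle point rather than a minimum, and individual iterates can be arbitrarily bad.
The aim of this paper is to show that the energy optimality of conjugate gradient
nevertheless survives in the overall sense of \eqref{eq:cm}, and to identify the
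exponents $\alpha$ for which a bound of this kind holds.

\section{Convergence bounds}

Our main result is the following bound.

\begin{theorem}\label{thm:main}
Let $\alpha=1$. Suppose that $\vec{A}$ is Hermitian or, more generally, normal with
all its eigenvalues on a straight line. Then for every $k\geq1$,
\[
\min_{0\leq j\leq k}f_j\leq (k+1)\cdot g_k .
\]
\end{theorem}

Apart from nonsingularity, nothing is assumed about the gap in the spectrum at the
origin or about the number of negative eigenvalues. The more general hypothesis covers
shifted skew-Hermitian matrices and Hermitian matrices with a complex shift.
We prove the theorem and its sharpness in Section~\ref{sec:energy}, and turn to other
norms in Section~\ref{sec:other}.

Throughout, $d$ is the dimension of the largest Krylov subspace. Since FOM is exact at
iteration $d$, bounds on $\min_{j\leq k}f_j$ are trivial for $k\geq d$. We therefore
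assume that $k<d$, so that $g_k>0$.

\subsection{The energy norm}\label{sec:energy}

Our proof compares $f_j$ and $g_j$ by means of Gram determinants. Let $\vec{A}$ be
normal, with eigenvalues $\lambda_i$ and orthonormal eigenvectors $\vec{u}_i$, and
for the moment let $\alpha$ be arbitrary. Define
\[
s:=2-\alpha,\qquad
\nu:=\sum_i|\vec{u}_i^*\vec{b}|^2\delta_{\lambda_i},\qquad
\mathrm{d}\mu(z):=|z|^{-s}\dd\nu(z),
\]
and write $\|\cdot\|_\nu$ and $\|\cdot\|_\mu$ for the associated $L^2$ norms.
The residuals of the vectors $\vec{x}\in\K_j(\vec{A},\vec{b})$ are the vectors
$R(\vec{A})\vec{b}$ with $\deg R\leq j$ and $R(0)=1$, and
$\|\vec{A}^{-1}\vec{b}-\vec{x}\|_{|\vec{A}|^\alpha}=\|R\|_\mu$.
Let $\pi_j$ be the monic orthogonal polynomial of degree $j<d$ for $\nu$. The FOM
iterate exists exactly when $\pi_j(0)\neq0$, and then $R=\pi_j/\pi_j(0)$. In all cases,
\begin{equation}\label{eq:poly}
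\frac1{f_j}=\frac{|\pi_j(0)|}{\|\pi_j\|_\mu},
\qquad
g_j=\min\{\|R\|_\mu:\deg R\leq j,\ R(0)=1\}.
\end{equation}

For $j\leq d$ and real $\tau$, define the positive numbers
\[
D_j(\tau):=\det\Big[\int z^l\bar z^m|z|^\tau\dd\mu(z)\Big]_{l,m=0}^{j-1},
\qquad D_0(\tau):=1 .
\]
We will use Heine's formulas \cite{szego}. With
$\Delta:=\prod_{l<m}(z_m-z_l)$ and any function $h$, they read
\begin{align}
\det\Big[\int z^l\bar z^m h\dd\mu\Big]_{l,m=0}^{j-1}
&=\frac1{j!}\int|\Delta|^2\prod_{i=1}^j h(z_i)\dd\mu(z_i),\label{eq:heine1}\\
\pi_j(z)&=\frac1{j!\,D_j(s)}\int|\Delta|^2\prod_{i=1}^j(z-z_i)\dd\nu(z_i).\label{eq:heine2}
\end{align}
Given $j\geq1$, draw $(z_1,\ldots,z_j)$ at random with density $|\Delta|^2/(j!\,D_j(0))$
with respect to $\mu^{\otimes j}$, and put $X:=z_1\cdots z_j$. By \eqref{eq:heine1},
\begin{equation}\label{eq:moments}
\E|X|^\tau=D_j(\tau)/D_j(0).
\end{equation}

\begin{lemma}\label{lem:det}
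Let $\vec{A}$ be normal. For $0\leq j<d$,
\begin{gather}
\|\pi_j\|_\nu^2=\frac{D_{j+1}(s)}{D_j(s)},\qquad
g_j^2=\frac{D_{j+1}(0)}{D_j(2)},\label{eq:dist}\\
\|\pi_j\|_\mu^2\leq\frac{D_{j+1}(0)\,D_j(2s)}{D_j(s)^2}.\label{eq:key}
\end{gather}
For $1\leq j<d$, the ratio $\sigma_j:=g_j/g_{j-1}$ satisfies
\begin{equation}\label{eq:sigma}
\sigma_j^2=\frac{D_{j+1}(0)\,D_{j-1}(2)}{D_j(0)\,D_j(2)}=1-\frac{|\E X|^2}{\E|X|^2}.
\end{equation}
\end{lemma}

\begin{proof}
The squared distance from a vector to a subspace is a ratio of Gram determinants.
Applying this to $z^j$ and $\operatorname{span}\{1,\ldots,z^{j-1}\}$ in $L^2(\nu)$, and
to $1$ and $\operatorname{span}\{z,\ldots,z^j\}$ in $L^2(\mu)$, gives \eqref{eq:dist}.

For \eqref{eq:key}, consider the following two families in $L^2(\mu)$:
\[
(1,\,z,\,\ldots,\,z^{j-1},\,\pi_j),\qquad
(|z|^s,\,|z|^sz,\,\ldots,\,|z|^sz^{j-1},\,\pi_j).
\]
The first has Gram determinant $D_{j+1}(0)$, because $\pi_j$ is monic. Since
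$\mathrm{d}\nu=|z|^s\dd\mu$, the polynomial $\pi_j$ is orthogonal in $L^2(\mu)$ to
$|z|^sz^l$ for $l<j$. Hence the second family has Gram determinant
$D_j(2s)\|\pi_j\|_\mu^2$. For the same reason, the matrix of inner products between
the two families is block triangular, with determinant $D_j(s)\|\pi_j\|_\mu^2$.
The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
$|\det\vec{U}^*\vec{V}|^2\leq\det\vec{U}^*\vec{U}\cdot\det\vec{V}^*\vec{V}$ for
matrices of equal size. Thus
\[
D_j(s)^2\|\pi_j\|_\mu^4\leq D_{j+1}(0)\,D_j(2s)\,\|\pi_j\|_\mu^2 ,
\]
which is \eqref{eq:key}.

The first equality in \eqref{eq:sigma} follows from \eqref{eq:dist}. The
Desnanot--Jacobi identity for the first and last rows and columns of
$[\int z^l\bar z^m\dd\mu]_{l,m=0}^j$ states that
\[
D_{j+1}(0)\,D_{j-1}(2)=D_j(0)\,D_j(2)
-\Big|\det\Big[\int z^{l+1}\bar z^m\dd\mu\Big]_{l,m=0}^{j-1}\Big|^2 .
\]
By \eqref{eq:heine1} the last determinant is $D_j(0)\,\E X$, and the second equality
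follows from \eqref{eq:moments}.
\end{proof}

We can now bound the progress of the optimal approximation in one iteration by the
errors of two consecutive FOM iterates.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:main}, for $1\leq j<d$,
\[
\frac1{g_j^2}-\frac1{g_{j-1}^2}\leq\frac1{f_jg_j}+\frac1{f_{j-1}g_{j-1}} .
\]
\end{theorem}

\begin{proof}
Here $s=1$. As the eigenvalues lie on a line, there are constants $\omega$ and $c$,
with $|\omega|=1$, such that $\bar z=\omega z+c$ on the support of $\nu$. So if $q$ is
a polynomial of degree at most $i<d$ in which $z^i$ has coefficient $\gamma$, then
$\bar q$ agrees on the support with a polynomial of degree at most $i$ in which $z^i$
has coefficient $\bar\gamma\omega^i$. Consequently
\begin{equation}\label{eq:bilinear}
\Big|\int\pi_i\,q\dd\nu\Big|=|\gamma|\,\|\pi_i\|_\nu^2 .
\end{equation}

Define $\psi_i:=\int z^{-1}\pi_i\dd\nu$. If $\deg R\leq i$ and $R(0)=1$, then
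$(1-R)/z$ is a polynomial of degree less than $i$, and \eqref{eq:bilinear} shows that
$\psi_i=\int z^{-1}\pi_iR\dd\nu$. Choose the optimal $R$ in \eqref{eq:poly}. Since
$|z|^{-1}\dd\nu=\mathrm{d}\mu$, we obtain
\begin{equation}\label{eq:psi}
|\psi_i|\leq\int|\pi_i|\,|R|\dd\mu\leq\|\pi_i\|_\mu\,g_i .
\end{equation}

Next, we have the identity
\[
\pi_{j-1}(0)\psi_j-\pi_j(0)\psi_{j-1}
=\int\pi_{j-1}\,\frac{\pi_j-\pi_j(0)}{z}\dd\nu
-\int\pi_j\,\frac{\pi_{j-1}-\pi_{j-1}(0)}{z}\dd\nu .
\]
By \eqref{eq:bilinear}, the second integral vanishes and the first has modulus
$\|\pi_{j-1}\|_\nu^2$. Estimating the left-hand side with \eqref{eq:psi} and
\eqref{eq:poly} gives
\begin{equation}\label{eq:wronskian}
\frac{\|\pi_{j-1}\|_\nu^2}{\|\pi_{j-1}\|_\mu\|\pi_j\|_\mu}
\leq\frac{g_j}{f_{j-1}}+\frac{g_{j-1}}{f_j}.
\end{equation}

To bound the left-hand side of \eqref{eq:wronskian} from below, apply
\eqref{eq:dist} to the numerator and \eqref{eq:key} to both factors in the denominator.
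With \eqref{eq:sigma} and \eqref{eq:moments}, this yields
\begin{align*}
\frac{\|\pi_{j-1}\|_\nu^2}{\|\pi_{j-1}\|_\mu\|\pi_j\|_\mu}
&\geq\frac{D_j(1)^2}{\sqrt{D_j(0)\,D_{j-1}(2)\,D_{j+1}(0)\,D_j(2)}}
=\frac1{\sigma_j}\cdot\frac{D_j(1)^2}{D_j(0)\,D_j(2)}\\
&=\frac1{\sigma_j}\cdot\frac{(\E|X|)^2}{\E|X|^2}
\geq\frac{1-\sigma_j^2}{\sigma_j}
=\frac{g_{j-1}}{g_j}-\frac{g_j}{g_{j-1}} .
\end{align*}
Insert this in \eqref{eq:wronskian} and divide by $g_{j-1}g_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Theorem~\ref{thm:two}, replace $f_{j-1}$ and $f_j$ by their minimum and cancel the
factor $1/g_j+1/g_{j-1}$. This gives
\begin{equation}\label{eq:step}
\frac1{g_j}-\frac1{g_{j-1}}\leq\frac1{\min\{f_{j-1},f_j\}} .
\end{equation}
Summing over $j=1,\ldots,k$ and using $g_0=f_0$, we find that
$1/g_k\leq(k+1)/\min_{0\leq j\leq k}f_j$.
\end{proof}

In view of \eqref{eq:cm}, one might hope to replace $k+1$ by its square root. In fact
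the factor cannot be reduced at all. In what follows, vectors are indexed from zero,
and $\vec{e}_0,\vec{e}_1,\ldots$ are the canonical basis vectors.

\begin{theorem}\label{thm:sharp}
Let $\alpha=1$. For every $k\geq1$ and $\varepsilon>0$, there are a real diagonal
matrix $\vec{A}$ of order $k+1$ and a vector $\vec{b}$ such that
\[
\min_{0\leq j\leq k}f_j\geq(k+1-\varepsilon)\cdot g_k>0 .
\]
\end{theorem}

\begin{proof}
For $M>1$ and $i=0,\ldots,k$, let
\[
\lambda_i:=(-M)^i,\qquad a_i:=\sqrt{2i+1},\qquad
\ell_i:=\prod_{l\neq i}\frac{\lambda_l}{\lambda_l-\lambda_i},\qquad
v_i:=\frac{\ell_i}{a_i}.
\]
Take $\vec{A}=\diag(\lambda_0,\ldots,\lambda_k)$ and $\vec{b}=|\vec{A}|^{1/2}\vec{v}$.
Then $\|R\|_\mu=\|R(\vec{A})\vec{v}\|_2$, and Lagrange interpolation gives
\begin{equation}\label{eq:lagrange}
\vec{a}^{\T}R(\vec{A})\vec{v}=\sum_{i=0}^k\ell_iR(\lambda_i)=R(0)
\qquad\text{if }\deg R\leq k.
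\end{equation}
Every vector has the form $R(\vec{A})\vec{v}$ with $\deg R\leq k$, so
$g_k=1/\|\vec{a}\|_2=1/(k+1)$. It remains to show that $f_j\to1$ as $M\to\infty$, for
each $j\leq k$.

We have $|\ell_i|\sim M^{-i(i+1)/2}$, so entry $i$ of $\vec{A}^j\vec{v}$ has modulus
asymptotic to $M^{ij-i(i+1)/2}/a_i$. Its sign does not depend on $M$. For $j=0$ the
exponent is largest only at $i=0$, and for $j\geq1$ it is largest exactly at $i=j-1$
and $i=j$. After normalization, $\vec{A}^j\vec{v}$ therefore converges to a vector of
$\mathcal{E}_j:=\operatorname{span}\{\vec{e}_0,\ldots,\vec{e}_j\}$ whose entry $j$ is
nonzero. These limits are linearly independent, and by \eqref{eq:lagrange} those with
$j\geq1$ are orthogonal to $\vec{a}$. Hence
\[
\K_{j+1}(\vec{A},\vec{v})\to\mathcal{E}_j,\qquad
\vec{A}\K_j(\vec{A},\vec{v})\to\mathcal{E}_j\cap\vec{a}^\perp .
\]

Let $\vec{y}$ be the unit vector in the direction of $\pi_j(\vec{A})\vec{v}$. By
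\eqref{eq:poly} and \eqref{eq:lagrange}, $1/f_j=|\vec{a}^{\T}\vec{y}|$. With
$\vec{J}:=\diag((-1)^i)$ we have $|\vec{A}|=\vec{J}\vec{A}$, so the orthogonality
defining $\pi_j$ says that $\vec{J}\vec{y}\perp\vec{A}\K_j(\vec{A},\vec{v})$.
At any limit point of $\vec{y}$, the vector $\vec{J}\vec{y}$ thus lies in
$\mathcal{E}_j$ and is orthogonal to $\mathcal{E}_j\cap\vec{a}^\perp$. It follows that
the limit point is $\pm\vec{J}(a_0,\ldots,a_j,0,\ldots,0)^{\T}/(j+1)$, and so
\[
\frac1{f_j}\to\frac1{j+1}\Big|\sum_{i=0}^j(-1)^i(2i+1)\Big|=1 .\qedhere
\]
\end{proof}

\subsection{Other norms}\label{sec:other}

For positive definite matrices, the factor in \eqref{eq:cm} is valid for every
exponent between the energy norm and the residual norm.

\begin{theorem}\label{thm:hpd}
Let $\vec{A}$ be Hermitian positive definite and $1\leq\alpha\leq2$. For $1\leq k<d$,
the minimizer in \eqref{eq:fg} is a convex combination of
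$\vec{x}_0^{\F},\ldots,\vec{x}_k^{\F}$, and
\[
\frac1{g_k^2}\leq\sum_{j=0}^k\frac1{f_j^2}.
\qquad\text{In particular,}\qquad
\min_{0\leq j\leq k}f_j\leq\sqrt{k+1}\cdot g_k .
\]
If $1<\alpha\leq2$, then for no $k$ can the factor $\sqrt{k+1}$ be replaced by a
smaller one that is valid for all such $\vec{A}$ and all $\vec{b}$.
\end{theorem}

\begin{proof}
Let $p_j:=1/\|\vec{r}_j^{\F}\|_2$, and let $\vec{T}$ represent $\vec{A}$ on
$\K_d(\vec{A},\vec{b})$ in the orthonormal basis $p_j\vec{r}_j^{\F}$,
$j=0,\ldots,d-1$. The zeros of $\pi_j$ are positive, so
\[
(\vec{r}_{j+1}^{\F})^*\vec{A}\vec{r}_j^{\F}
=\frac{\|\pi_{j+1}\|_\nu^2}{\pi_j(0)\pi_{j+1}(0)}<0 .
\]
The tridiagonal matrix $\vec{T}$ is therefore a Stieltjes matrix: it is real,
positive definite, and nonpositive off the diagonal. We use the standard fact that
the inverse of a Stieltjes matrix is nonnegative. Inequalities in the next two
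paragraphs are entrywise.

If $\deg R<d$ and $R(\vec{A})\vec{b}$ has coordinate vector $\vec{y}$, then
$R(0)=\vec{p}^{\T}\vec{y}$. Taking $R=z\pi_j$ shows that $(\vec{T}\vec{p})_j=0$ for
$j<d-1$. Since $\vec{p}^{\T}\vec{T}\vec{p}>0$, we conclude that
$\vec{T}\vec{p}\geq0$. Put $\vec{W}:=\vec{T}^{-s}$ and $\vec{S}:=\vec{T}^s$. For $0<s<1$,
\[
\vec{W}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{-s}(\vec{T}+t\vec{I})^{-1}\dd t,
\qquad
\vec{S}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{s-1}\big(\vec{I}-t(\vec{T}+t\vec{I})^{-1}\big)\dd t .
\]
Hence $\vec{W}\geq0$ and $\vec{S}$ is a Stieltjes matrix. The first formula, with
$1-s$ in place of $s$, also gives $\vec{S}\vec{p}=\vec{T}^{-(1-s)}\vec{T}\vec{p}\geq0$.
These three properties are immediate when $s=0$ or $s=1$.

Partition the indices into $\{0,\ldots,k\}$ and the rest, which may be empty. Then
$g_k^2$ is the minimum of $\vec{y}^*\vec{W}_{11}\vec{y}$ subject to
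$\vec{p}_1^{\T}\vec{y}=1$, and the minimizer is a positive multiple of
\[
\vec{W}_{11}^{-1}\vec{p}_1
=(\vec{S}_{11}-\vec{S}_{12}\vec{S}_{22}^{-1}\vec{S}_{21})\vec{p}_1
=(\vec{S}\vec{p})_1-\vec{S}_{12}\vec{S}_{22}^{-1}(\vec{S}\vec{p})_2\geq0 .
\]
The optimal residual is thus $\sum_{j\leq k}c_j\vec{r}_j^{\F}$ with
$c_j=p_jy_j\geq0$ and $\sum_jc_j=1$. The diagonal entries of $\vec{W}$ are
$p_j^2f_j^2$. Discarding the nonnegative off-diagonal terms and applying
Cauchy--Schwarz,
\[
g_k^2=\vec{y}^{\T}\vec{W}_{11}\vec{y}\geq\sum_{j=0}^kc_j^2f_j^2
\geq\Big(\sum_{j=0}^k\frac1{f_j^2}\Big)^{-1}.
\]

For sharpness, let $0\leq s<1$ and $M>1$. Put $\eta:=M^{(s-1)/2}$ and
$\vec{G}:=\diag(1,M,\ldots,M^k)$, let $\vec{N}$ have ones on the subdiagonal and zeros
elsewhere, and take
\[
\vec{A}=\vec{G}^{1/2}(\vec{I}-\eta\vec{N})(\vec{I}-\eta\vec{N})^{\T}\vec{G}^{1/2},
\qquad\vec{b}=\vec{e}_0 .
\]
This matrix is tridiagonal and irreducible, so $\vec{r}_j^{\F}$ is a multiple of
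$\vec{e}_j$. The vector $\vec{w}$ with entries $w_j=M^{-js/2}$ satisfies
$\vec{A}\vec{w}\in\operatorname{span}\{\vec{e}_k\}$. Hence
$\vec{w}^{\T}\vec{r}_j^{\F}=1$ for $j\leq k$, which gives
$\vec{r}_j^{\F}=M^{js/2}\vec{e}_j$. These residuals are orthonormal in the inner
product defined by $\vec{G}^{-s}$. In the Loewner order,
$(1-\eta)^2\vec{G}\preceq\vec{A}\preceq(1+\eta)^2\vec{G}$, and operator monotonicity
of $t\mapsto t^s$ gives
\[
(1+\eta)^{-2s}\vec{G}^{-s}\preceq\vec{A}^{-s}\preceq(1-\eta)^{-2s}\vec{G}^{-s}.
\]
As $M\to\infty$ we have $\eta\to0$. Thus $f_j\to1$ for each $j\leq k$, while the error
of the average of $\vec{x}_0^{\F},\ldots,\vec{x}_k^{\F}$ tends to $1/\sqrt{k+1}$.
\end{proof}

On the same range of exponents, the condition number can be removed for all normal
matrices, although the factor we obtain is much larger.

\begin{theorem}\label{thm:normal}
Let $\vec{A}$ be normal and $1\leq\alpha\leq2$. At every iteration $1\leq j<d$ with
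$g_j<g_{j-1}/\sqrt2$, the FOM iterate exists and
\[
f_j\leq\frac{g_j}{1-2(g_j/g_{j-1})^2}.
\]
Moreover, $\min_{0\leq j\leq k}f_j\leq4\cdot2^{k/2}\cdot g_k$ for every $k\geq1$.
\end{theorem}

\begin{proof}
Let $Y:=|X|^s$. By \eqref{eq:heine2}, $|\pi_j(0)|=|\E XY|/\E Y$. Combining this with
\eqref{eq:poly}, \eqref{eq:moments}, \eqref{eq:dist}, and \eqref{eq:key} gives
\[
\frac{g_j}{f_j}\geq\frac{|\E XY|}{\E Y}\cdot\frac{D_j(s)}{\sqrt{D_j(2)\,D_j(2s)}}
=\frac{|\E XY|}{\sqrt{\E|X|^2\,\E Y^2}}=\cos\angle(X,Y),
\]
where $\angle$ is the angle between the complex lines spanned by two random
variables. Put $\theta:=\angle(X,1)$, so that $\sin\theta=\sigma_j$ by
\eqref{eq:sigma}. The function $\phi(\tau):=\log\E|X|^\tau$ is convex, so
$\phi(2\tau)-2\phi(\tau)$ is nondecreasing for $\tau\geq0$. Since $0\leq s\leq1$,
\[
\cos^2\angle(Y,1)=\frac{(\E|X|^s)^2}{\E|X|^{2s}}
\geq\frac{(\E|X|)^2}{\E|X|^2}\geq\cos^2\theta .
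\]
The triangle inequality for angles now gives $\angle(X,Y)\leq2\theta$, whence
\begin{equation}\label{eq:cos}
g_j/f_j\geq\cos2\theta=1-2\sigma_j^2 .
\end{equation}
This proves the first claim.

For the second, let $c_j:=(\min_{i\leq k}f_i)/g_j$. Then $c_0\leq1$, and
\eqref{eq:cos} implies $c_j^2-2c_{j-1}^2\leq c_j$ for $1\leq j\leq k$. If $c_j\geq1$,
then $(c_j-1)^2\leq c_j^2-c_j\leq2c_{j-1}^2$. So in all cases
$c_j\leq1+\sqrt2\,c_{j-1}$, and $c_k\leq\sum_{i=0}^k2^{i/2}<4\cdot2^{k/2}$.
\end{proof}

Finally, the range of exponents cannot be enlarged, and normality cannot simply be
dropped.

\begin{theorem}\label{thm:no}
The ratio $(\min_{0\leq j\leq k}f_j)/g_k$ is unbounded in each of the following cases:
\begin{itemize}
\item[(i)] over real diagonal positive definite matrices, for any fixed
$\alpha\notin[1,2]$ and $k\geq2$;
\item[(ii)] over real $2\times2$ matrices, for any fixed $\alpha\neq2$ and $k=1$.
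\end{itemize}
\end{theorem}

\begin{proof}
(i) For $\alpha<1$, take $\vec{A}=\diag(1,M)$ and $\vec{b}=(1,M^{-1/2})^{\T}$, and let
$M\to\infty$. The approximation $\vec{x}=\vec{b}$ shows that
$g_1^2\leq M^{\alpha-1}\to0$. On the other hand,
$\vec{x}_1^{\F}=\frac12(1+M^{-1})\vec{b}$, and the first entries of the errors give
$f_0\geq1$ and $f_1\geq\frac12(1-M^{-1})$. The ratio is therefore unbounded for $k=1$.

For $\alpha>2$, take $\vec{A}=\diag(\delta,1,2)$ and $\vec{b}=(1,1,\sqrt\delta)^{\T}$,
and let $\delta\to0^+$. The polynomial $R=(1-z)(1-z/2)$ shows that
$g_2^2\leq\delta^{\alpha-2}\to0$. Each $f_j$ is at least the modulus of either of the
last two entries of $\vec{r}_j^{\F}$. The middle entries of $\vec{r}_0^{\F}$ and
$\vec{r}_1^{\F}$ tend to $1$ and $-1$. The vector $\vec{r}_2^{\F}$ is orthogonal to
$\vec{b}$ and $\vec{A}\vec{b}$, so its direction tends to the last coordinate axis.
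Lagrange interpolation at $\delta,1,2$ gives $\vec{w}^{\T}\vec{r}_2^{\F}=1$ for a
vector $\vec{w}=(1+O(\delta),O(\delta),O(\sqrt\delta))^{\T}$, and so
$\|\vec{r}_2^{\F}\|_2\geq1-o(1)$. Thus $f_j\geq1-o(1)$ for $j=0,1,2$, and the ratio is
unbounded for $k=2$.

To pass from $k$ to $k+1$, fix a positive definite example with $k<d$ and a number
$L>\|\vec{A}\|_2$. Set
\[
\vec{A}'=\diag(\vec{A},L),\qquad
\vec{b}'=\begin{bmatrix}(\vec{I}-\vec{A}/L)^{-1}\vec{b}\\ t\end{bmatrix},
\]
and let $t\to\infty$. Multiplying the optimal $R$ by $1-z/L$ shows that
$g_{k+1}'\leq g_k$, and clearly $f_0'\to\infty$. For $j\leq k$, minimality of monic
orthogonal polynomials gives
\[
\|\pi_{j+1}'\|_{\nu'}\leq\|(z-L)\pi_j\|_{\nu'}=L\|\pi_j\|_\nu .
\]
Hence the coefficients of $\pi_{j+1}'$ stay bounded, and every limit point has the
form $(z-L)q$ with $q$ monic of degree $j$ and $\|q\|_\nu\leq\|\pi_j\|_\nu$. This
forces $q=\pi_j$. Ignoring the last coordinate of the error, we obtain
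$\liminf f_{j+1}'\geq f_j$. Unboundedness for $k$ thus implies it for $k+1$.

(ii) For $\delta>0$, take
\[
\vec{A}=\begin{bmatrix}1&-1\\ \delta&\delta\end{bmatrix},\qquad
\vec{b}=\begin{bmatrix}1\\1\end{bmatrix}.
\]
The residuals available at iteration one are the vectors $\vec{r}=(1,t)^{\T}$, and
$\vec{r}_0^{\F}$ and $\vec{r}_1^{\F}$ correspond to $t=1$ and $t=-1$. Since
$\vec{A}\vec{A}^{\T}=2\diag(1,\delta^2)$, the squared error norm is
\[
\vec{r}^*(\vec{A}\vec{A}^{\T})^{\alpha/2-1}\vec{r}=2^{\alpha/2-1}(1+\delta^{\alpha-2}|t|^2).
\]
The squared ratio is therefore $1+\delta^{\alpha-2}$, which is unbounded if
$\alpha\neq2$.
\end{proof}

\section{Discussion}

\subsection{Past work}

The closest earlier result is \eqref{eq:cm}, and the idea of comparing the best FOM
iterate so far with the current optimum is taken from \cite{cm}. The proof there rests
on the identity $g_k^{-2}=\sum_{j\leq k}f_j^{-2}$ for $\alpha=2$, a form of the
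peak--plateau relation between FOM and GMRES \cite{brown,cg}. The same argument has
been applied to Widlund's method \cite{hrs}. It requires the residuals to be
orthogonal in the inner product in which they are measured, and this generally fails
when $\alpha\neq2$.

For symmetric indefinite systems, overall bounds in terms of polynomial approximation
appear in \cite{gdk,cgmm}, and Knizhnerman \cite{kni} has recently proved a bound, valid
at least at every other iteration, in terms of the minimal residuals.
Inequality \eqref{eq:step} is also of this every-other-iteration type. It says that
\[
\min\{f_{j-1},f_j\}\leq\frac{g_j}{1-g_j/g_{j-1}}\qquad\text{whenever }g_j<g_{j-1},
\]
but the comparison is now with the optimal error in the energy norm.

For positive definite matrices, Chen and Persson \cite{cp} determine the best
near-optimality factor at a prescribed iteration, in every $\vec{A}^\alpha$-norm, for
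the Lanczos approximation of Stieltjes and related functions. For linear systems, their
Theorem~5 gives
$f_k\leq\frac12(\kappa^{|\alpha-1|/2}+\kappa^{-|\alpha-1|/2})\,g_k$, where
$\kappa=\kappa(\vec{A})$. Theorems~\ref{thm:hpd} and~\ref{thm:no} show that the freedom
to use an earlier iterate removes the dependence on $\kappa$ precisely for
$1\leq\alpha\leq2$.

Several ingredients of our proofs are classical. The identity for $\psi_j$ in the proof
of Theorem~\ref{thm:two} is the Wronskian relation between orthogonal polynomials and
functions of the second kind. For $\alpha=2$, the convex combination in
Theorem~\ref{thm:hpd} is minimal residual smoothing \cite{zw}. Its proof for other
$\alpha$ uses the fact that fractional powers of $M$-matrices are $M$-matrices
\cite{ando}, and follows the usual arguments for positivity of equilibrium measures and
subadditivity of capacity in discrete potential theory; see \cite{dms}. We have not
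found Theorem~\ref{thm:main}, or the classification of exponents, in the literature.

\subsection{Finding the good iterate}

The index $j$ in \eqref{eq:cm} is found by monitoring the residual norms. By contrast,
Theorem~\ref{thm:main} is an existence statement, and this cannot be avoided if only
the Lanczos coefficients computed so far are used. Let $\alpha=1$ and consider
\[
\vec{A}=\begin{bmatrix}\delta&1\\1&\gamma\end{bmatrix},\qquad\vec{b}=\vec{e}_0,
\]
with $\delta>0$ small. The first Lanczos iteration reveals only the first column of
$\vec{A}$. As $\gamma\to\infty$, the matrix becomes positive definite, with
$f_0^2\to1/\delta$ and $f_1^2=f_0^2-1/\delta\to0$. For $\gamma=-\delta$, the matrix
$|\vec{A}|$ is a multiple of the identity and $f_1=f_0/\delta$. No rule that ignores
$\gamma$ can therefore choose between $\vec{x}_0^{\F}$ and $\vec{x}_1^{\F}$ with a
bounded loss in all cases.

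\section{Conclusion}

On every nonsingular Hermitian system, one of the FOM iterates up to iteration $k$
is within the sharp factor $k+1$ of the best Krylov approximation in the
$|\vec{A}|$-norm. For normal matrices and $k\geq2$, the $|\vec{A}|^\alpha$-norms that
admit a factor depending only on $k$ are exactly those from the energy norm to the
residual norm. We have not determined the best factor for general normal matrices
with $1\leq\alpha<2$, or for indefinite Hermitian matrices with $1<\alpha<2$. In these
cases our results place it between $\sqrt{k+1}$ and $4\cdot2^{k/2}$, and whether it
grows polynomially remains open.

\begin{thebibliography}{99}

\bibitem{ando} T.~Ando, \emph{Inequalities for $M$-matrices}, Linear and Multilinear
Algebra 8 (1980), 291--316.

\bibitem{brown} P.~N. Brown, \emph{A theoretical comparison of the Arnoldi and GMRES
algorithms}, SIAM J. Sci. Statist. Comput. 12 (1991), 58--78.

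\bibitem{cgmm} T.~Chen, A.~Greenbaum, C.~Musco, and C.~Musco, \emph{Error bounds for
Lanczos-based matrix function approximation}, SIAM J. Matrix Anal. Appl. 43 (2022),
787--811.

\bibitem{cm} T.~Chen and G.~Meurant, \emph{Near-optimal convergence of the full
orthogonalization method}, arXiv:2403.07259, 2024.

\bibitem{cp} T.~Chen and D.~Persson, \emph{Optimal near-optimality bounds for the
Lanczos method for matrix functions}, arXiv:2608.07160, 2026.

\bibitem{cg} J.~Cullum and A.~Greenbaum, \emph{Relations between Galerkin and
norm-minimizing iterative methods for solving linear systems}, SIAM J. Matrix Anal.
Appl. 17 (1996), 223--247.

\bibitem{dms} C.~Dellacherie, S.~Mart\'inez, and J.~San Mart\'in, \emph{Inverse
$M$-Matrices and Ultrametric Matrices}, Lecture Notes in Math. 2118, Springer, 2014.

\bibitem{gdk} A.~Greenbaum, V.~Druskin, and L.~Knizhnerman, \emph{On solving indefinite
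symmetric linear systems by means of the Lanczos method}, Zh. Vychisl. Mat. Mat. Fiz.
39 (1999), 371--377.

\bibitem{hs} M.~R. Hestenes and E.~Stiefel, \emph{Methods of conjugate gradients for
solving linear systems}, J. Res. Nat. Bur. Standards 49 (1952), 409--436.

\bibitem{hrs} A.~J. Higgins, L.~O. Reed, and D.~B. Szyld, \emph{Near-optimal convergence
of Widlund's method and numerical exploration of different implementations},
arXiv:2611.23829, 2026.

\bibitem{kni} L.~Knizhnerman, \emph{Again about the numerical solution of systems of
linear algebraic equations with symmetric nonsingular nondefinite matrices by the
Lanczos method}, Electron. Trans. Numer. Anal. 65 (2026), 271--280.

\bibitem{saad} Y.~Saad, \emph{Krylov subspace methods for solving large unsymmetric
linear systems}, Math. Comp. 37 (1981), 105--126.

\bibitem{ss} Y.~Saad and M.~H. Schultz, \emph{GMRES: a generalized minimal residual
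algorithm for solving nonsymmetric linear systems}, SIAM J. Sci. Statist. Comput. 7
(1986), 856--869.

\bibitem{szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc.,
Providence, 1975.

\bibitem{zw} L.~Zhou and H.~F. Walker, \emph{Residual smoothing techniques for iterative
methods}, SIAM J. Sci. Comput. 15 (1994), 297--312.

\end{thebibliography}

\end{document}
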